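# Identifying Almost All Sparse Regular Graphs at the Cost of Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1-dimensional Weisfeiler-Leman algorithm (1-WL) runs in near-linear time, but it cannot tell apart two regular graphs of the same order and degree. Counting edges among neighbors, as NC-1-WL does, repairs this for almost all regular graphs of growing degree. The best known bound for canonically labeling a random $d$-regular graph is obtained in this way, and for $d\le\sqrt n$ it exceeds the number $m$ of edges by a factor of $d$. We remove this factor. We give a randomized algorithm, $\rho$-1-WL, that canonically labels almost all $d$-regular graphs in time $m\,\mathrm{polylog}\,n$ for all degrees from $\mathrm{polylog}\,n$ to $\sqrt n$. This is optimal up to logarithmic factors. The algorithm iterates a random map that commutes with isomorphisms, takes a root from its few cycles, and finishes by message passing. It yields a graph neural network that is invariant and complete on these graphs, with high probability and at near-linear cost.

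## 1 Introduction

Message passing graph neural networks (GNNs) are at most as powerful as 1-WL (Xu et al., 2019; Morris et al., 2019). On a uniformly random graph this is no restriction, since 1-WL gives every node its own color (Babai et al., 1980). On a regular graph without features, all nodes keep the same color forever. Regular graphs are therefore the standard test of a more expressive model.

Liu et al. (2024) asked for a general, provably more powerful model that keeps the scalability of message passing. Their NC-1-WL lets each node read the edges among its neighbors. This information is remarkably effective. Isaev et al. (2026) proved that triangle counts followed by 1-WL canonically label almost all $d$-regular graphs when $d\to\infty$ and $d\le n/2$. However, the edges among neighbors must first be found. The resulting running time is $O(\min\{n^\omega,\,nd^2+nd\log n\})$, where $\omega<2.372$ is the matrix multiplication exponent. At $d=\sqrt n$ this is $n^2$, on an input of size $n^{3/2}$.

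This work shows that **almost all regular graphs of growing degree at most $\sqrt n$ can be identified at the cost of 1-WL itself**, up to logarithmic factors.

The obstacle is that a node must search far before it sees anything that distinguishes it, and we cannot afford that search at every node. We perform it at only about $\sqrt n$ nodes. Sampling those nodes would destroy invariance, so we use the search to define a map $\varphi$ on the nodes that commutes with isomorphisms and behaves like a random function. Its orbits close quickly and it has few cycles. Independent runs on differently numbered copies of the graph thus reach the same cycles and agree on a root. The cost of a search jumps by a factor of $d$ with each unit of radius, so this idea alone is too slow for some degrees. We cover those degrees by steering $\varphi$ toward nodes with unusually many edges among their neighbors, or among their $R$-hop neighbors.

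## 2 Preliminaries

Let $G=(V,E)$ be a simple $d$-regular graph with $n$ nodes, $m=nd/2$ edges and adjacency matrix $A$, given by adjacency lists. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods, and $B_i(v)$ for the ball of radius $i$. These extend to node sets by taking unions. The unit vector of $v$ is $e_v$. We put $L=\lceil\log_2 n\rceil$, and $\tilde O$ hides a fixed power of $L$. A *random* $d$-regular graph is uniform among those on $\{1,\dots,n\}$, with $nd$ even. *With high probability* (whp) means with probability $1-o(1)$, and $n$ is always sufficiently large.

**Definition 1** (Canonical labeling). Let $\mathcal C$ be an isomorphism-closed class of $n$-node graphs. A *canonical labeling* of $\mathcal C$ gives each $G\in\mathcal C$ a bijection $\mathrm{can}_G:V(G)\to\{1,\dots,n\}$ such that $\mathrm{can}_H\circ\pi=\mathrm{can}_G$ for every isomorphism $\pi:G\to H$.

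**Known results.** The main proof uses two published theorems.

* *Spectral gap* (Cook et al., 2018; Tikhomirov & Youssef, 2019). For $3\le d\le n/2$, whp all eigenvalues of a random $d$-regular graph except the largest are $O(\sqrt d)$ in absolute value.
* *Kolmogorov–Rogozin inequality* (Rogozin, 1961). Suppose each of $j$ independent integer random variables takes every value with probability at most $1-\theta$. Then their sum takes every value with probability $O((j\theta)^{-1/2})$.

## 3 The $\rho$-1-WL Algorithm

Assume $L^{100}\le d\le n^{0.99}$. Let $R\ge0$ be the least integer with $d^{2R+3}\ge L^{20}n$, and put
$$s=d^{R+1},\qquad q=10L,\qquad b=\lceil d/L^4\rceil .$$
Then $R\le L$, $ds^2\ge L^{20}n$ and $d\le s\le n^{0.99}$. If $R\ge1$, minimality also gives $ds\le s^2/d<L^{20}n$.

**Local names.** For a node $u$ and a node set $P$, define the vectors of walk counts
$$t_u=A^{R+1}e_u,\qquad t_P=\sum_{u\in P}t_u .$$
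Fix a node $v$ and sort its neighbors by $D_v(u)=\langle t_u,t_{N(v)}\rangle$. From the start of this list, cut consecutive *test sets* $P_1,\dots,P_q$. Each is the shortest run of at least $b$ nodes that does not separate equal values. The *label* of any node $u$ relative to $v$ is
$$\ell_v(u)=\bigl(\langle t_u,t_{P_a}\rangle \bmod 2\bigr)_{a\le q}\in\mathbb F_2^q. \tag{1}$$
The *signature* $\mathrm{sig}(v)$ is the set of labels of the neighbors of $v$ outside the test sets. Such a neighbor is *named* if no other such neighbor has its label. Each $t_u$ can be computed in time $\tilde O(s)$. Hence the test sets of $v$ and the labels of any $d$ nodes take time $\tilde O(ds)$.

**Selection.** Let $c(u)$ count the edges with both ends at distance exactly $R$ from $u$. For $R=1$, this is the number of edges among neighbors used by NC-1-WL. Let $\mathrm{sel}(z,v)$ be the node $u\in N(v)\setminus N[z]$ with the largest $c(u)$, with ties broken by the least $\ell_z(u)$. If this set is empty, let $\mathrm{sel}(z,v)=v$. Selection also takes time $\tilde O(ds)$.

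**The random map.** Put
$$n_*=\begin{cases}n&\text{if }R=0,\\ \min\{n,\;n^2/s^2\}&\text{if }R\ge1,\end{cases}\qquad T=\lceil L^{23}\sqrt{n_*}\rceil .$$
Fix a prime $p\in[n^{10},2n^{10}]$. The *seed* $\sigma$ is drawn once and reused for all graphs with the same $n$ and $d$. It consists of independent uniform choices of a point $\xi\in\mathbb F_p$, polynomials $h_1,\dots,h_{2L}$ over $\mathbb F_p$ of degree at most $T$, and a threshold $\tau\in\{i/L^6: i\in\mathbb Z,\ L^4/8\le i\le L^4/4\}$.

To compute $\varphi(x)$, write $\mathrm{sig}(x)$ as a sorted bit string with a leading 1. Read the string as a polynomial and evaluate it at $\xi$ to get a key $\kappa(x)$. Then take two walks of $L$ steps from $x$. The $i$-th of these $2L$ steps moves to the named neighbor whose rank in label order is $h_i(\kappa(x))$ modulo the number of named neighbors. If the walks end at $z$ and $v$, set $\varphi(x)=\mathrm{sel}(z,v)$. For a fixed seed, $\varphi$ commutes with isomorphisms.

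> **Algorithm 1** ($\rho$-1-WL). Input: a graph $G$ and a seed $\sigma$.
>
> 1. Draw $L^{14}$ independent uniform start nodes.
> 2. From each start $x$, compute $x,\varphi(x),\dots,\varphi^T(x)$. If a node repeats, record the cycle reached.
> 3. Keep the cycles recorded by at least a $\tau$ fraction of the starts. Let the root $z$ be the node of least signature on them.
> 4. Compute $\ell_z(u)$ for all $u$ by $2R+2$ rounds of sum aggregation modulo 2, starting from the indicators of the test sets of $z$.
> 5. Give each $v$ the sorted list of $\ell_z(u)$ over $u\in N(v)\setminus N[z]$. Return the ranks of these lists.
>
> If any step is undefined or leaves a tie, return "fail".

**Theorem 1.** *Let $L^{100}\le d\le n^{0.99}$. Algorithm 1 runs in time $\tilde O(m\cdot\max\{1,d/\sqrt n\})$. For a $1-o(1)$ fraction of the seeds $\sigma$, there is an isomorphism-closed class $\mathcal C_\sigma$ with a canonical labeling such that:*

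1. *A random $d$-regular graph belongs to $\mathcal C_\sigma$ whp.*
2. *For every $G\in\mathcal C_\sigma$, however its nodes are numbered, the algorithm returns $\mathrm{can}_G$ with probability $1-e^{-\Omega(L^2)}$ over the start nodes.*

**Corollary 2.** *For every $d=d(n)\to\infty$ with $d\le\sqrt n$, almost all $d$-regular graphs can be canonically labeled, in the sense of Theorem 1, in time $\tilde O(m)$.*

Comparing the relabeled graphs tests a member of the class for isomorphism against any other graph. A positive answer is always correct.

The theorem rests on three lemmas. In the first two, $G$ is a random $d$-regular graph. All proofs are in Appendix A.

**Lemma 3.** *Whp the following hold.*

*(a) Any two nodes have at most $d/4$ common neighbors.*

*(b) At every node the test sets exist, and all but $O(d/L^3)$ neighbors are named.*

*(c) All $n$ signatures are distinct.*

*(d) For every $z$, the map $\ell_z$ is injective on $V\setminus N[z]$.*

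**Lemma 4.** *If $R\ge1$, then whp there is an integer $j$ such that $U=\{u:c(u)\ge j\}$ satisfies $Ln/d\le|U|\le L^{40}n^2/s^2$.*

**Lemma 5.** *Let $Q$ be a Markov kernel on an $n$-element set and $\nu$ a distribution with $Q(x,\cdot)\le\frac43\nu$ for all $x$. Suppose $\nu(U)\ge\frac34$ and $L^3\sqrt{|U|}\le T\le n$. Let $\varphi$ have $(T+1)$-wise independent values $\varphi(x)\sim Q(x,\cdot)$. Then whp $\varphi$ has at most $L^2$ cycles of length at most $T$, and for at least half of all $x$ the sequence $x,\dots,\varphi^T(x)$ contains a repetition.*

## 4 The $\rho$-GNN Framework

A $\rho$-GNN stores a seed with its parameters. It runs Algorithm 1 on the graph without features, initializes $\boldsymbol h_v^{(0)}=(\boldsymbol x_v,\mathrm{can}_G(v))$, and applies ordinary message passing.

**Theorem 6.** *Let $\sigma$ be a seed as in Theorem 1. Consider a $\rho$-GNN with at least one layer and injective aggregate, update and readout functions. Let $G,H\in\mathcal C_\sigma$ carry arbitrary node features. With probability $1-e^{-\Omega(L^2)}$, their embeddings are equal if and only if they are isomorphic as graphs with features.*

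For a countable feature space, injective functions of this kind are supplied by Xu et al. (2019).

**Complexity.** For $d\le\sqrt n$, preprocessing takes time $\tilde O(m)$ and adds $L$ bits to each node. Each layer is an ordinary message passing layer. For larger degrees, preprocessing takes time $\tilde O(\sqrt n\,d^2)$. With the current bound on $\omega$, Theorem 1 improves the bound of Isaev et al. by a power of $n$ throughout $n^\varepsilon\le d\le n^{0.93}$, for any fixed $\varepsilon>0$.

## 5 Related Work

Babai et al. (1980) labeled random graphs by sorting degrees and then recording adjacency to a reference set. Our local names follow that plan, with walk counts in place of degrees and adjacency. For regular graphs of fixed degree, Bollobás (1982) distinguished nodes by distance profiles, and Kučera (1987) presented an algorithm with linear average time. The closest work is Isaev et al. (2026), which covers growing degrees. Their algorithm is deterministic and also applies to dense graphs.

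Among expressive GNNs, distance encoding and nested GNNs are known to distinguish almost all pairs of regular graphs of degree up to about $\sqrt{\log n}$ (Li et al., 2020; Zhang & Li, 2021). Barceló et al. (2025) strengthen NC-1-WL with edge colors. Their cost is $O(\alpha m)$ per round for arboricity $\alpha$, which is again of order $nd^2$ here. Random node features separate nodes cheaply (Abboud et al., 2021), but are invariant only in distribution. Two runs of Algorithm 1 agree exactly, except with negligible probability.

Iterating a random map until it cycles is the rho method of Pollard (1975). Square-root savings from collisions are known for search trees in isomorphism testing (Anders & Schweitzer, 2021) and for algebraic equivalence problems (Narayanan et al., 2024). The random threshold $\tau$ comes from reproducible heavy-hitter algorithms (Impagliazzo et al., 2022). Our estimates for regular graphs use the switching method (McKay, 1981). The new ingredients are an equivariant, rapidly mixing map that is cheap to evaluate, and the selection step that makes its total cost near-linear across the whole range of degrees.

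## 6 Conclusions

On almost all regular graphs of growing degree at most $\sqrt n$, complete distinguishing power costs only logarithmic factors more than 1-WL. The result is an average-case, Monte Carlo guarantee. Its logarithmic exponents are large and unoptimized, and we make no claim about practical speed. Near-linear time for $d\gg\sqrt n$ remains open, as does a deterministic algorithm with our running time.

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- M. Anders, P. Schweitzer. Search problems in trees with symmetries: near optimal traversal strategies for individualization-refinement algorithms. *ICALP*, 2021.
- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- P. Barceló, F. Jogl, A. Kozachinskiy, M. Lanzinger, S. Neumann, C. Rojas. Message passing on the edge: towards scalable and expressive GNNs. arXiv:2510.13615, 2025.
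- B. Bollobás. Distinguishing vertices of random graphs. *Ann. Discrete Math.*, 1982.
- N. Cook, L. Goldstein, T. Johnson. Size biased couplings and the spectral gap for random regular graphs. *Ann. Probab.*, 2018.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567, 2026.
- L. Kučera. Canonical labeling of regular graphs in linear average time. *FOCS*, 1987.
- P. Li, Y. Wang, H. Wang, J. Leskovec. Distance encoding: design provably more powerful neural networks for graph representation learning. *NeurIPS*, 2020.
- M. Liu, H. Yu, S. Ji. Empowering GNNs via edge-aware Weisfeiler-Leman algorithm. *TMLR*, 2024.
- B. McKay. Subgraphs of random graphs with specified degrees. *Congr. Numer.*, 1981.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
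- A. K. Narayanan, Y. Qiao, G. Tang. Algorithms for matrix code and alternating trilinear form equivalences via new isomorphism invariants. *Eurocrypt*, 2024.
- J. Pollard. A Monte Carlo method for factorization. *BIT*, 1975.
- B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.
- K. Tikhomirov, P. Youssef. The spectral gap of dense random regular graphs. *Ann. Probab.*, 2019.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- M. Zhang, P. Li. Nested graph neural networks. *NeurIPS*, 2021.

## A Proofs of Theorems and Lemmas

### A.1 Proof of Theorem 1 and Corollary 2

**Time.** One evaluation of $\varphi$ takes time $\tilde O(ds+T)$, so steps 1–3 take $\tilde O(\sqrt{n_*}\,ds+n)$. This is $\tilde O(nd)$ if $R\ge1$, and $\tilde O(\sqrt n\,d^2+n)$ if $R=0$. Step 4 computes Eq. (1), because $\langle t_u,t_P\rangle=(A^{2R+2}\mathbf 1_P)(u)$. Steps 4 and 5 take $\tilde O(m)$.

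**The map is nearly random.** Fix a graph that satisfies the spectral bound and the conclusions of Lemmas 3 and 4. If $R=0$, put $U=V$. In either case $Ln/d\le|U|\le L^{40}n_*$.

The signatures define distinct polynomials of degree at most $n^2$. Hence all keys are distinct except with probability at most $n^4/p$. Fix such a $\xi$. The values of $\varphi$ are then $(T+1)$-wise independent. Let $Q(x,\cdot)$ be the law of $\varphi(x)$.

By Lemma 3(b), a step of a walk moves to any given neighbor with probability at most $(1+O(L^{-3}))/d$. So a walk of $L$ steps ends at any given node with probability at most
$$\bigl(1+O(L^{-3})\bigr)^L\Bigl(\tfrac1n+O(d^{-1/2})^L\Bigr)=\frac{1+o(1)}n .$$
The two walks are independent. Thus $Q(x,\cdot)\le(1+o(1))\nu$, where $\nu$ is the law of $\mathrm{sel}(z,v)$ for independent uniform $z,v$.

Let $W$ be the set of nodes with no neighbor in $U$. The expander mixing lemma gives $d|W||U|/n=O(\sqrt{d|W||U|})$, so $|W|=O(n/L)$. If $v\notin W$, a fixed neighbor of $v$ in $U$ lies in $N[z]$ with probability $(d+1)/n$. Otherwise $\mathrm{sel}(z,v)\in U$, since selection maximizes $c$. Hence $\nu(U)=1-o(1)$, and Lemma 5 applies.

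**The root is canonical.** Define the *mass* of a cycle as the fraction of all nodes from which step 2 would record it. By Lemma 5, for a $1-o(1)$ fraction of seeds at most $L^2$ cycles have positive mass, and their total mass is at least $1/2$. Some cycle then has mass at least $1/(2L^2)>\tau$.

Each mass is within $1/(3L^6)$ of at most one possible threshold. So with probability $1-O(L^{-2})$ over $\tau$, no mass is that close to $\tau$.

Let $\mathcal C_\sigma$ consist of the graphs that satisfy the conclusions of Lemma 3 and have these properties of the masses. This class is closed under isomorphism. A random pair $(G,\sigma)$ has $G\in\mathcal C_\sigma$ whp, so Markov's inequality gives part 1 for almost all seeds.

For $G\in\mathcal C_\sigma$, let $z$ be the node of least signature on the cycles of mass greater than $\tau$. It is unique by Lemma 3(c), and isomorphisms preserve it. By Hoeffding's inequality, all empirical masses are within $1/(3L^6)$ of the true ones, except with probability $2L^2e^{-2L^2/9}$. In that case step 3 finds $z$.

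The set $N(v)\setminus N[z]$ is empty for $v=z$. For $v\neq z$ it has more than $d/2$ elements by Lemma 3(a), and the same bound shows that these sets are distinct. By Lemma 3(d), the lists in step 5 are distinct. Their ranks form a canonical labeling, which proves part 2.

For Corollary 2, use Theorem 1 when $d\ge L^{100}$. For smaller $d\to\infty$, the bound $O(nd^2+nd\log n)$ of Isaev et al. (2026) is already $\tilde O(m)$. ∎

### A.2 Proof of Lemma 3

We repeatedly use the following Chernoff bound. If the conditional probabilities of a sequence of events, each given the past, always sum to at most $\mu$, then
$$\Pr[\text{at least } j\text{ occur}]\le(e\mu/j)^j. \tag{2}$$
Put
$$k=\lfloor\min\{bs/4,\;n/L\}\rfloor,\qquad\theta=\frac{k}{10n},\qquad r=\lceil L^{12}/\theta\rceil .$$
Then $r=O(L^{16}\max\{1,n/(ds)\})$. From $ds^2\ge L^{20}n$ and $L^{100}\le d\le s\le n^{0.99}$ we obtain
$$k\ge3d,\qquad r\le s/4,\qquad Lr\le\theta n/2,\qquad L^2rs=o(n). \tag{3}$$

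Give every node $d$ *ports*. A uniformly random pairing of the ports without loops or parallel edges yields a random $d$-regular graph. To *reveal* a port is to learn its partner. The node that owns the partner is the port's *endpoint*. A port is *free* if it is in no revealed pair. Given the revealed pairs, the pairing is uniform among the simple pairings that contain them. We never reveal more than $4ds$ pairs.

**Fact 1.** *A free port has any given endpoint with conditional probability at most $(1+O(s/n))/n\le2/n$.*

*Proof.* Consider a pairing in which two given free ports $\alpha,\beta$, owned by $x,y$, are paired. Choose an unrevealed ordered pair $(\gamma,\delta)$ whose owners lie outside $N[x]$ and $N[y]$, respectively. There are at least $nd-8ds-2d(d+1)$ choices. Replacing the two pairs by $\{\alpha,\gamma\}$ and $\{\beta,\delta\}$ gives a simple pairing, from which the original pairing and the choice can be recovered. So $\alpha,\beta$ are paired with probability at most $(1+O(s/n))/(nd)$. Sum over the ports $\beta$ of $y$. ∎

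Part (a) follows at once. Reveal the ports of one node and then those of the other, and apply Eq. (2) with $\mu=2d^2/n$ and $j=d/4$.

Let $I$ be a set of free ports, and let $B$ be a node set that contains their owners. Call a port of $I$ *irregular* if its endpoint lies in $B$ or is shared with another port of $I$. Call it *regular* otherwise.

**Fact 2.** *(i) At least $2j$ ports are irregular with probability at most $\bigl(2e|I|(|B|+|I|)/(jn)\bigr)^j$.*

*(ii) Suppose $|I|(|B|+|I|+s)=o(n)$. Condition on the set of irregular ports and their partners. Then the law of the endpoints of the regular ports is at most 4 times that of independent uniform nodes.*

*Proof.* Reveal $I$ one port at a time. A step lands in $B$ or on an earlier endpoint with probability at most $2(|B|+|I|)/n$. Only such steps create irregular ports, and each creates at most two. Eq. (2) gives (i).

For (ii), first condition only on the specified pairs. By the same estimate, the other ports are all regular with probability at least $1/2$. By Fact 1, any admissible list of $i\le|I|$ endpoints for them has probability at most $(1+O(s/n))^in^{-i}\le2n^{-i}$. Divide the two bounds. ∎

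Fix a set $C$ of at most three *centers*, and reveal all ports of $B_R(C)$ in breadth-first order. This determines $Z=B_{R+1}(C)$, which has at most $4s$ nodes. For $u\in N[C]$ it also determines the weights $A^Re_u$ in
$$t_u=\sum_{x\in B_R(u)}(A^Re_u)(x)\sum_{\alpha\text{ a port of }x}e_{\mathrm{endpoint}(\alpha)}. \tag{4}$$
Let $u\in N(C)\setminus C$. Call $x$ *private* to $u$ if $x$ has distance $R+1$ from $C$, there is exactly one walk of length $R$ from $x$ to $N(C)$, and that walk ends at $u$. The ports of such nodes that are free at this time are the *private ports* of $u$. They have weight 1 in Eq. (4). Their owners lie in no ball $B_R(u')$ with $u'\in N[C]\setminus\{u\}$.

**Fact 3.** *Whp, for every $C$, every $u\in N(C)\setminus C$ has at least $s/4$ private ports.*

*Proof.* For $R=0$, the node $u$ is private to itself and has at least $d-3$ free ports. Let $R\ge1$. The search has at most $4s$ steps. Call a step a *collision* if it lands on a node already seen. The *children* of $x$ are the nodes first reached from $x$.

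For a fixed $x$, consider the collisions that start at $x$, land on $x$, or land on a child of $x$. Their conditional probabilities sum to at most $8ds/n+8s(d+1)/n\le20ds/n$. By Eq. (2), whp there are fewer than $d/L^2$ of them, for all $C$ and $x$.

Then every node at depth $1,\dots,R$ has at least $d(1-3/L^2)$ children with no other neighbor at that depth. So $u$ has at least $d^R(1-3/L^2)^R\ge d^R/2$ private nodes, each with $d-1$ free ports. ∎

Choose any set $I$ of at most $n/L$ private ports at this time. Fact 2(i) with $B=Z$ shows that
$$\Pr[\text{at least half of } I\text{ have endpoints in }Z]\le2^{-|I|}. \tag{5}$$
A port with endpoint outside $Z$ stays free when other ports of $Z$ are revealed. For each $C$ and each $u\in N(C)\setminus C$, *reserve* a set $I_u$ of $r$ private ports. By Eq. (5), whp at least half of every $I_u$ have endpoints outside $Z$.

In the steps below, each hypothesis that we need can be checked from the pairs revealed so far, and we stop if it fails. It can fail only on an exceptional event that has already been bounded. These events are charged once, outside all later union bounds. A fixed neighbor of a center is specified by a port of that center.

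**Step 1: parities are balanced.** *Whp, for every $v$ and every $P\subseteq N(v)$ with $|P|\ge b$, the vector $t_P$ has at least $\theta n$ odd entries and at least $\theta n$ even entries.*

Fix $v$ and $P$, and take $C=\{v\}$. Choose $k$ ports private to members of $P$, and reveal all other ports of $Z$. By Eq. (5), except with probability $2^{-k}$, a set $I$ of at least $k/2$ chosen ports is still free. By Eq. (4),
$$t_P\equiv a+\sum_{\alpha\in I}e_{\mathrm{endpoint}(\alpha)}\pmod 2$$
for a known vector $a\in\mathbb F_2^V$.

Fix a target $a'\in\mathbb F_2^V$. If $t_P\equiv a'$, then $a+a'$ has support of size at most $k$. Moreover, every port of $I$ is irregular for the set $B$ formed by this support and the owners of $I$. By Fact 2(i), this has probability at most $(24ek/n)^{k/4}$.

There are at most $2(10en/k)^{k/10}$ unbalanced targets. Since $k/n\le1/L$, their total probability is at most $2^{-k}$. As $k\ge3d$, a union bound over the at most $n2^d$ choices of $(v,P)$ proves the step.

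**Step 2: test sets exist.** *Whp, for every $v$, no value of $D_v$ is taken by more than $b$ neighbors.*

Fix $v$ and neighbors $u_1,\dots,u_L$, and take $C=\{v\}$. Reveal all ports of $Z$ except those in $I_{u_1},\dots,I_{u_L}$. Let $I$ be the set of these ports that remain free. It contains at least $r/2$ ports of each $u_i$.

Let $t'_u$ be the revealed part of Eq. (4), and put $g=\sum_{u\in N(v)}t'_u$. This vector differs from $t_{N(v)}$ in at most $Lr\le\theta n/2$ entries. By Step 1, $g$ takes no value on more than $(1-\theta/2)n$ nodes.

Let $B$ consist of the owners of $I$ and the supports of $t'_{u_1},\dots,t'_{u_L}$. Then $|B|=O(Ls)$, so Fact 2(ii) applies by Eq. (3). By Fact 2(i), fewer than $r/4$ ports are irregular, except with probability $2^{-r}$. Condition on these ports and their partners.

If a regular port of $u_i$ has endpoint $y$, then $t_{u_i}(y)=1$, $t_{u_j}(y)=0$ for $j\ne i$, and $t_{N(v)}(y)=g(y)+1$. Hence
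$$D_v(u_i)=\text{a known constant}+\sum_{\alpha\in I\cap I_{u_i}\text{ regular}}g(\mathrm{endpoint}(\alpha)).$$
For independent uniform endpoints these $L$ sums are independent. By the Kolmogorov–Rogozin inequality, each takes any value with probability $O((r\theta)^{-1/2})=O(L^{-6})$. So $D_v(u_1)=\dots=D_v(u_L)$ has probability at most $2^{-r}+4\,O(L^{-6})^{L-1}$.

If more than $b$ neighbors share a value, then $D_v$ is constant on at least a $(2L^4)^{-L}$ fraction of the $L$-subsets of $N(v)$. By Markov's inequality, this has probability at most
$$(2L^4)^L\bigl(2^{-r}+4\,O(L^{-6})^{L-1}\bigr)=e^{-\Omega(L\log L)}.$$
A union bound over $v$ proves the step. In particular, all test sets exist and have between $b$ and $2b$ elements.

**Step 3: a fresh label is unpredictable.** *Let $P_1,\dots,P_q$ be disjoint sets of at least $b$ neighbors of one center, with all $t_{P_a}$ already determined. Let $u\in N(C)\setminus C$. Suppose all ports of $B_R(u)$ outside $I_u$ are revealed, and at least $r/2$ ports of $I_u$ are free. Then $(\langle t_u,t_{P_a}\rangle\bmod2)_{a\le q}$ takes any given value with conditional probability at most $n^{-9}$.*

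Put $g(y)=(t_{P_a}(y)\bmod 2)_{a\le q}$. A nonempty sum of coordinates of $g$ equals $t_P\bmod 2$, where $P$ is a union of some of the $P_a$. By Step 1, every nontrivial character of $\mathbb F_2^q$ has mean at most $1-2\theta$ in absolute value on $g(y)$ for uniform $y$. By Fourier inversion, a sum of at least $r/4$ independent copies of $g(y)$ takes any value with probability at most
$$2^{-q}+(1-2\theta)^{r/4}\le2n^{-10}.$$
Apply Fact 2 to the free ports of $I_u$, with $B$ their set of owners. The probability in question is at most $2^{-r}+8n^{-10}\le n^{-9}$.

**Step 4: parts (b) and (c).** Put $f=2qb=O(d/L^3)$. Fix nodes $v,v'$, possibly equal, and take $C=\{v,v'\}$. The actual test sets of $v$ depend on the graph, so we take a union bound over all disjoint $P_1,\dots,P_q\subseteq N(v)$ with sizes in $[b,2b]$. There are at most $(dq+1)^f\le n^f$ choices. Fix one, and use it to define labels as in Eq. (1).

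Reveal the ports of $B_R(u)$ for all $u$ in these sets. If $v'\ne v$, do the same for all $u\in N(v')$, which determines $\mathrm{sig}(v')$. Then process the neighbors of $v$ outside the sets $P_a$ one at a time, omitting those in $N[v']$ if $v'\ne v$. For each such $u$, reveal the ports of $B_R(u)$, leaving $I_u$ for last.

Call $u$ a *repeat* if its label equals that of an earlier processed neighbor, or if $v'\neq v$ and its label lies in $\mathrm{sig}(v')$. By Step 3, each repeat has conditional probability at most $2dn^{-9}$. By Eq. (2), at least $f$ repeats occur with probability at most $n^{-7f}$. So whp there are fewer than $f$ repeats for all $v,v'$ and all choices, including the actual test sets.

Take $v'=v$. At most $f$ neighbors lie in test sets, and at most $2f$ others share a label. This proves (b). Now take $v'\ne v$. By (a), more than $f$ neighbors are processed. If $\mathrm{sig}(v)=\mathrm{sig}(v')$, all of them would be repeats. This proves (c).

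**Step 5: part (d).** Fix $C$, a center $z\in C$, a node $u\in N(C)\setminus(C\cup N[z])$, and a node $u'\in N[C]\setminus\{u\}$. Reveal all ports of $Z$ outside $I_u$. This determines the test sets of $z$, their vectors $t_{P_a}$, and $\ell_z(u')$. By Step 3, $\ell_z(u)=\ell_z(u')$ has probability at most $n^{-9}$. There are $O(n^5)$ choices, so whp equality never occurs.

This covers any distinct $u,u'\notin N[z]$. Take as centers $z$, a neighbor of $u$, and a neighbor of $u'$ other than $u$. ∎

### A.3 Proof of Lemma 4

We show that the maximum of $c$ over a random sample is attained only a few times. This rules out a large jump in the sizes of the sets $\{c\ge j\}$.

Put $\lambda=s^2/(nd)<L^{20}$, and let $S(x)$ be the set of nodes at distance exactly $R$ from $x$. Then $|S(x)|\le d^R$. Reveal the ports of $B_{R-1}(x)$ and then those of $S(x)$. Eq. (2) with $\mu=2\lambda$ shows that whp $c(x)\le L^{22}$ for all $x$.

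Draw $M=\lfloor d/L^2\rfloor$ independent uniform nodes $x_1,\dots,x_M$. For each in turn, reveal the ports of $B_{R-1}(x_i)$ and then those of $S(x_i)$. At most $2Ms$ pairs are revealed in total. Call $x_i$ *fresh* if $S(x_i)$ has at least $s/8$ free ports between its two stages.

**Most samples are fresh.** Apply Fact 3 with a neighbor of $x$ as the center. Whp every $S(x)$ has at least $s/4$ ports with endpoints outside $B_{R-1}(x)$. The node $x_i$ is independent of the graph and the earlier samples. So the expected number of ports of $S(x_i)$ revealed for earlier samples is at most $4Ms\,d^R/n$. This number exceeds $s/8$ with probability at most $32Md^R/n$. Summing over $i$ gives at most $32ds/(L^4n)\le32L^{16}$. By Markov's inequality, whp at most $L^{17}$ samples are not fresh.

**A fresh sample can gain an edge.** Condition on the pairs revealed up to the end of the first stage of a fresh sample $x$, and write $S=S(x)$. We claim that for $j\le L^{22}$,
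$$\Pr[c(x)=j+1]\ge\eta\Pr[c(x)=j],\qquad\text{where }\eta=\frac{\lambda}{500L^{22}}. \tag{6}$$

Take a pairing with $c(x)=j$. Choose an ordered pair of free ports $\alpha,\beta$ of $S$ whose owners are distinct and nonadjacent, and whose partners $\alpha',\beta'$ lie outside $S$. There are at least $(s/8-2j-(j+1)d)^2\ge s^2/100$ choices, since $s\ge d^2$.

Next choose an unrevealed ordered pair $(\gamma,\delta)$ of the pairing. Both of its owners must lie outside $S$ and outside the closed neighborhoods of the owners of $\alpha'$ and $\beta'$. There are at least $nd/2$ choices. Replace the three pairs by
$$\{\alpha,\beta\},\quad\{\alpha',\gamma\},\quad\{\beta',\delta\}.$$
The result is simple, keeps all revealed pairs, and has $c(x)=j+1$. Each result arises in at most $2(j+1)(nd)^2$ ways. The ratio of the two probabilities is therefore at least $\lambda/(400(j+1))$, which proves Eq. (6).

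**Few samples attain the maximum.** Fix $j\le L^{22}$. Consider the process that starts at 1, is multiplied by $1+\eta$ whenever a fresh sample has $c=j$, and becomes 0 whenever a sample has $c>j$. By Eq. (6), it is a supermartingale. So the probability that no sample exceeds $j$ while at least $2L/\eta$ fresh samples equal $j$ is at most $(1+\eta)^{-2L/\eta}\le e^{-L}$. By a union bound over $j$, whp the number of samples that attain the maximum is at most
$$2L/\eta+L^{17}\le a,\qquad\text{where }a=2L^{37}/\lambda\ge L^{17}.$$

**Conclusion.** Let $j$ be the largest integer for which $U=\{c\ge j\}$ has at least $Ln/d$ elements. Then $|\{c>j\}|<Ln/d$, so given the graph, no sample exceeds $j$ with probability at least $1-1/L$.

Suppose $|U|>4an/M$. Then, given the graph, more than $a$ samples lie in $U$ with probability $1-o(1)$. If no sample exceeds $j$, all of these attain the maximum. We have just shown that this has overall probability $o(1)$. Hence whp
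$$|U|\le\frac{4an}{M}\le\frac{L^{40}n}{\lambda d}=\frac{L^{40}n^2}{s^2}.\qquad∎$$

### A.4 Proof of Lemma 5

For every $i\ge1$ we have $Q^i(x,\cdot)\le\frac43\nu$, so $\operatorname{tr}Q^i\le\frac43$. By the independence assumption, the expected number of cycles of length at most $T$ is at most
$$\sum_{i\le T}\frac{\operatorname{tr}Q^i}{i}=O(L).$$
Markov's inequality gives the first claim.

Up to its first repetition, the sequence $x,\dots,\varphi^T(x)$ has the law of the Markov chain $Q$. Any two rows of $Q$ are bounded by $\frac43\nu$, so their total variation distance is at most $1/3$. After $2L$ steps from any state, the chain is therefore within $3^{-2L}\le n^{-3}$ of its stationary distribution $\pi$. Also $\pi\le\frac43\nu$, so $\pi(U)\ge2/3$.

Observe the chain every $2L$ steps. Up to total variation distance $n^{-2}$, this gives at least $L^2\sqrt{|U|}/3$ independent samples from $\pi$. Whp at least $i=\lceil L\sqrt{|U|}\rceil$ of them lie in $U$. The probability that $i$ independent samples from a distribution on $U$ are distinct is largest for the uniform distribution, where it is at most $e^{-i(i-1)/(2|U|)}=o(1)$.

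So each start $x$ fails to give a repetition with probability $o(1)$, uniformly in $x$. Markov's inequality gives the second claim. ∎

### A.5 Proof of Theorem 6

By Theorem 1, both runs return the canonical labeling with the stated probability. An isomorphism that preserves features then also preserves the initial representations, so the embeddings agree.

Conversely, by injectivity, the embedding determines the multiset of pairs $\bigl(\boldsymbol h_v^{(0)},\{\!\{\boldsymbol h_u^{(0)}:u\in N(v)\}\!\}\bigr)$. If the embeddings agree, then $\mathrm{can}_H^{-1}\circ\mathrm{can}_G$ preserves features and adjacency, and is an isomorphism. ∎
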